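# An Exact Power Threshold for Learning the LQR over a Noisy Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent with access to an unknown linear plant must convey a feedback gain to a remote decision-maker. It transmits over a Gaussian channel under an average power constraint, and no stabilizing gain is known in advance. We determine the required budget, with its leading constant, for plants with many states, a fixed number of inputs, and no preferred direction. If $|\lambda_1|\ge\dots\ge|\lambda_n|$ are the moduli of the open-loop eigenvalues, the channel must carry $\sum_j\log^+|\lambda_1\cdots\lambda_j|$ nats. The classical data-rate theorem has a maximum in place of this sum. Below the threshold, every scheme fails to stabilize the plant. Just above it, the Linear Quadratic Regulator (LQR) problem can be solved with exponentially small relative error, and we find the optimal exponent. We first solve a covering problem for feedback gains and then apply it to the channel.

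## I. Introduction

Policy gradient methods solve the LQR problem without a model [1], and recent work asks how they perform when the gradients cross a communication channel. Rate-limited channels are treated in [2]. Verma, Mitra, Ye, and Gupta [3] treat an additive noise channel with an average power constraint, and they derive a power allocation with a convergence guarantee. Their result needs a stabilizing initial gain and a power floor that grows polynomially with the cost level. Both conditions are only sufficient, and the first gives the decision-maker information about the plant free of charge. A basic question therefore remains: *how much must be transmitted before a decision-maker who does not know the plant can control it?*

When the plant is known and its state is transmitted, the data-rate theorem answers the corresponding question [4]–[6]. Order the eigenvalues of the system matrix $A$ by decreasing modulus. The capacity per time step must then exceed $\max_j\log^+|\lambda_1\cdots\lambda_j|$. We show that the counterpart for learning is the total amount

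$$\mathcal R(A):=\sum_{j=1}^{n}\log^+|\lambda_1\lambda_2\cdots\lambda_j| .\tag{1}$$

For a large isotropic plant with $n$ states and $m$ inputs, $\mathcal R(A)$ nats are necessary and sufficient, to leading order, to obtain a stabilizing gain. For a gain whose cost is within a factor $1+\varepsilon$ of optimal, the amount is

$$\mathcal R_\varepsilon(A):=\mathcal R(A)+\frac{mn}{2}\log\frac1\varepsilon .\tag{2}$$

Three lines of work are close to ours.

- Han, Kostina, and Hassibi [7] show that logarithmically many bits are necessary and sufficient for optimal regret in online LQR. Their result concerns high accuracy, which is the regime of the second term in (2).
- The number of controllers needed to cover a family of plants is studied in [8]–[10]. Fu [8] gives a tight count for stabilizing a particular class. Preiss and Sukhatme [10] give matching orders for scalar LQR problems.
- The papers [11], [12] construct plants for which learning to stabilize takes exponentially many samples.

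To our knowledge, none of these works, nor any other, identifies the quantity (1) or a sharp threshold of this kind.

**Outline and Contributions:** Section II formulates the problem. Section III studies a covering problem with no channel. Theorem 1 bounds the probability that any fixed gain stabilizes the plant, and Theorem 2 shows that near-optimal gains already match this bound. Section IV gives the main result, Theorem 3. It consists of a strong converse for all coding schemes and power allocations, together with a scheme that attains the threshold. All proofs are in the appendices.

**Notation:** Logarithms are natural, $x^+=\max(x,0)$, and $\log^+x=(\log x)^+$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $|\cdot|_\infty$ for the largest absolute entry. The standard basis vectors are $e_j$. The expectation of $X$ restricted to an event $\mathcal A$ is $\mathbb E[X;\mathcal A]$.

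## II. Problem Formulation

**The LQR problem:** Consider the plant
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad A\in\mathbb R^{n\times n},\quad B\in\mathbb R^{n\times m},$$
with i.i.d. zero-mean disturbances of identity covariance. We use identity cost matrices. The average cost of the policy $u_k=Kx_k$ is
$$J(K)=\sum_{k\ge0}\Big(\|(A+BK)^k\|_F^2+\|K(A+BK)^k\|_F^2\Big).$$
It is finite exactly when $K$ is stabilizing. Let $J^\star=\min_KJ(K)$. For $\varepsilon\in(0,1]$, we call $K$ *$\varepsilon$-optimal* if $J(K)\le(1+\varepsilon)J^\star$.

**The unknown plant:** We allow arbitrary bounded singular values, up to a small smoothing, but no preferred direction.

**Assumption 1.** Fix $m\ge1$, $a>0$, and $\tau>0$. For some matrix $A_0$ with $\|A_0\|\le a$,
$$A=U_1A_0U_2+\frac{\tau}{\sqrt n}\,G .$$
Here $U_1,U_2$ are Haar orthogonal matrices and $G$ has i.i.d. standard Gaussian entries. The matrix $B$ is uniformly distributed among $n\times m$ matrices with orthonormal columns. These four random matrices are independent.

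The constant $\tau$ may be arbitrarily small. Taking $A_0=0$ gives a system matrix with i.i.d. entries. Throughout, $n$ is large, and the constants $C$, $c$ and those in $O(\cdot)$ depend only on $(m,a,\tau)$. All bounds are uniform in $A_0$, so $A_0$ may also be random.

**Communication Constraint:** At each iteration $t=0,\dots,T-1$, the agent sends $s_t\in\mathbb R^{m\times n}$ and the decision-maker receives $g_t=s_t+z_t$. The transmissions must satisfy
$$\frac1T\sum_{t=0}^{T-1}\|s_t\|_F^2\le\bar\sigma_p^2\quad\text{almost surely}.\tag{3}$$

**Assumption 2.** The entries of $z_0,z_1,\dots$ are i.i.d. zero-mean Gaussian, independent of the plant, with $\mathbb E\|z_t\|_F^2=\sigma_N^2$.

We write $\rho=\bar\sigma_p^2/\sigma_N^2$ for the signal-to-noise ratio. The total capacity over the horizon is
$$I_T:=\frac{mnT}{2}\log(1+\rho).$$

As in [3], the link back to the agent is noiseless and the agent's experiments are free. Unlimited experiments determine $(A,B)$. We therefore let $s_t$ be any function of the plant, of $g_0,\dots,g_{t-1}$, and of shared randomness. The decision-maker outputs a gain $K_T$, which is a function of $g_0,\dots,g_{T-1}$ and the shared randomness. We call such a pair of rules a *scheme*. Schemes include gradient transmission with any power allocation obeying (3) and any update rule, provided that the initialization is independent of the plant.

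**Problem considered:** A destabilizing output has infinite cost, so we measure performance in probability.

**Problem ($\mathcal P_0$).** Determine the budgets $(T,\bar\sigma_p^2)$ for which some scheme outputs a stabilizing gain, or an $\varepsilon$-optimal gain, with high probability.

## III. Covering Problem

**Covering setup:** A channel that carries $I$ nats lets the agent select one of about $e^{I}$ gains. We therefore begin by asking how many plants a single gain can serve.

**Problem ($\mathcal P_1$).** Find, on the exponential scale, the largest probability that a gain chosen independently of the plant is stabilizing, or $\varepsilon$-optimal.

A simple case explains (1). Let $m=1$, $B=e_1$, and $Ae_j=r_je_{j+1}$ with $r_1\ge r_2\ge\cdots$. The $j$th coefficient of the closed-loop characteristic polynomial is $-K_j\,r_1\cdots r_{j-1}$. Given the earlier coefficients, stability confines it to an interval of length at most $2n$. An entry $K_j$ of order one must therefore be specified with about $\log^+(r_1\cdots r_{j-1})$ nats.

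Lemma 1 in Appendix A shows that a typical plant is feedback equivalent to such a weighted shift, through a transformation with condition number $e^{o(n)}$. The products of the weights turn out to match the products of the eigenvalue moduli.

### A. Stabilizing Gains

**Theorem 1.** *Under Assumption 1, there is a set $\mathcal G$ of controllable plants with $\Pr(\mathcal G)=1-o(1)$ such that, for every $K\in\mathbb R^{m\times n}$,*
$$\mathbb E\big[e^{\mathcal R(A)};\ \mathcal G,\ K\text{ is stabilizing}\big]\le\exp(Cn^{11/6}).$$

The proof is in Appendix C. No bound on $\|K\|$ is assumed.

For one input, the stabilizing gains form an affine image of the set of stable polynomials, whose volume is known [13]. For several inputs, they form an unbounded nonconvex set, and the extra freedom might be expected to save information. The main step of the proof, Lemma 2, shows that it saves nothing to leading order.

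### B. Near-Optimal Gains

**Theorem 2.** *With the same set $\mathcal G$, the following hold for every $\varepsilon\in(0,1]$.*

*(a) For every $K\in\mathbb R^{m\times n}$,*
$$\mathbb E\big[e^{\mathcal R(A)};\ \mathcal G,\ K\text{ is }\varepsilon\text{-optimal}\big]\le\varepsilon^{m(n-m)/2}\exp(Cn^{11/6}).$$

*(b) For every plant in $\mathcal G$, the $\varepsilon$-optimal gains with $\|K\|\le\exp(Cn^{5/6})$ have Lebesgue measure at least $\exp(-\mathcal R_\varepsilon(A)-Cn^{11/6})$.*

The proof is in Appendix D.

**Discussion:** For fixed $\varepsilon$, a gain drawn uniformly from a cube of subexponential side is $\varepsilon$-optimal with probability at least $e^{-\mathcal R(A)-o(n^2)}$. By Theorem 1, no other choice is substantially more likely even to be stabilizing.

Several tools in the proofs come from elsewhere.

- The shift form is that of Brunovský [14], and reducing a random matrix to band form follows Trotter [15]. What we add is the bound on the condition number.
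- The induction in Lemma 2 was suggested by Gelfand–Zeitlin coordinates [16].
- A sum of positive parts of logarithms also governs the probability that a scalar Gaussian Taylor series has no zeros in a disk, as shown by Nishry [17].

## IV. Solution to the LQR Problem

The near-optimal gains contain a very thin parallelepiped whose orientation only the agent knows. A random list of candidates exploits this shape without describing it, as in source coding with distortion side information at the encoder [18].

> **Algorithm 1: Gain selection, with slack $\zeta\in(0,1)$**
>
> 1. **Initialization:** Using shared randomness, draw $\lceil e^{(1-\zeta)I_T}\rceil$ gains independently and uniformly from $\{K:|K|_\infty\le\exp(n^{6/7})\}$. Fix a channel code for their indices that satisfies (3) and minimizes the maximal error probability, up to $1/n$.
> 2. **At the agent:** Transmit the index of the candidate with the smallest cost.
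> 3. **At the decision-maker:** Decode the index and output that candidate as $K_T$.

The algorithm does not use $A_0$, $a$, $\tau$, or $\varepsilon$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and fix $\rho>0$ and $\zeta\in(0,1)$. As $n\to\infty$, the following hold uniformly in $A_0$, $T\ge1$, $\varepsilon\in(0,1]$, and the scheme.*

*(a) Every scheme satisfies*
$$\Pr\big(K_T\text{ is stabilizing and }(1+\zeta)I_T\le\mathcal R(A)-\zeta n^2\big)\to0 .$$

*(b) Every scheme satisfies*
$$\Pr\big(K_T\text{ is }\varepsilon\text{-optimal and }(1+\zeta)I_T\le\mathcal R_\varepsilon(A)-\zeta n^2\big)\to0 .$$

*(c) Algorithm 1 satisfies*
$$\Pr\big(K_T\text{ is not }\varepsilon\text{-optimal and }(1-\zeta)I_T\ge\mathcal R_\varepsilon(A)+\zeta n^2\big)\to0 .$$

The proof is in Appendix E.

**Discussion:** Suppose a fixed fraction of the eigenvalues have modulus at least a fixed number greater than one. Then $\mathcal R(A)$ has order $n^2$. Define
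$$T^\star=\frac{2\,\mathcal R(A)}{mn\log(1+\rho)} .$$
For horizons below $T^\star$ by any fixed factor, every scheme fails to stabilize with high probability. For horizons above $T^\star$ by any fixed factor, the best achievable error is
$$\frac{J(K_T)-J^\star}{J^\star}=(1+\rho)^{-(T-T^\star)+o(T)} .$$
This has four consequences.

1. *Stabilization costs as much as near-optimality.* Conveying the initial gain assumed in [3] takes the same leading-order budget as conveying a gain within any fixed factor of optimal.
2. *The least energy is explicit.* Since $\log(1+\rho)\le\rho$, with asymptotic equality as $\rho\to0$, the infimum over $\rho$ of the critical energy $T^\star\bar\sigma_p^2$ is $2\mathcal R(A)$ times the noise variance per entry.
3. *Extra actuators do not reduce the information needed.* The threshold (1) does not depend on $m$.
4. *Stable modes matter.* They contribute to (1) until the partial products fall below one. They play no role in the classical data-rate theorem.

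For example, let $A$ have i.i.d. $\mathcal N(0,\tau^2/n)$ entries. The circular law gives, in probability,
$$\frac{\mathcal R(A)}{n^2}\to\int_0^1\Big(\int_0^x\log\big(\tau\sqrt{1-y}\big)\,dy\Big)^{+}dx .$$
The limit is positive exactly when $\tau>1$. It equals $\frac12\log\tau-\frac18$ when $\tau\ge\sqrt e$.

## V. Conclusion

We found the power budget at which a large unknown plant becomes stabilizable over a noisy channel, and the optimal LQR error beyond that budget. The threshold is the sum of the quantities whose maximum appears in the data-rate theorem. The result concerns static gains, isotropic plants, and a fixed number of inputs. The scheme that attains it uses exhaustive search and channel coding. Whether an analog gradient iteration can reach the same threshold remains open.

## Appendix A: Reduction to a Weighted Shift

Set $\omega=n^{5/6}$ and $E=[e_1,\dots,e_m]$. By orthogonal invariance, we may write
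$$(A,B)=(O\bar AO^\top,\,OE),$$
where $\bar A=U_1A_0U_2+\tau G/\sqrt n$ and $O$ is an independent Haar matrix. A gain $K$ acts on $(A,B)$ as $KO$ acts on $(\bar A,E)$, with the same cost.

Split $\bar A=A_\perp+EF$, where $F=E^\top\bar A$. Then $F=F_0+\tau G_1/\sqrt n$ with $\|F_0\|\le a$. The $m\times n$ standard Gaussian matrix $G_1$ is independent of $(A_\perp,F_0,O)$.

Let $N_1e_j=e_{j+m}$, with $e_j=0$ for $j>n$. For $\alpha=1,\dots,m$, we call the indices $\alpha,\alpha+m,\alpha+2m,\dots$ the $\alpha$th *chain*.

**Lemma 1.** *There is an event $\mathcal T$ of probability $1-o(1)$ on which the following holds. There are numbers $C\ge r_1\ge\dots\ge r_n\ge1/n$ and matrices $S,\Gamma,Z_0$ such that*
$$S^{-1}A_\perp S=N+EZ_0,\qquad S^{-1}E=E\Gamma,\qquad\|S^{\pm1}\|,\ \|\Gamma^{\pm1}\|,\ \|Z_0\|\le e^{O(\omega)},$$
*where*
$$\varphi_j=\sum_{i\le j}\log r_i,\qquad p_j=e^{\varphi_j/m},\qquad N=\operatorname{diag}(p)\,N_1\operatorname{diag}(p)^{-1}.$$
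*The event, the numbers, and the matrices are all determined by $A_\perp$.*

Note that $\varphi$ is concave, with $\varphi_0=0$.

**Proof.** *Step 1: Band form.* Let $v_j=e_j$ for $j\le m$, and write $y_j=A_\perp v_j$. For $i=1,\dots,n-m$, let $\Pi_i$ be the orthogonal projection onto the complement of $\operatorname{span}(E,y_1,\dots,y_{i-1})$, and set
$$h_i=\|\Pi_iy_i\|,\qquad v_{i+m}=\Pi_iy_i/h_i .$$
The Gaussian term makes $h_i>0$ almost surely.

The law of $A_\perp$ is invariant under right multiplication by orthogonal matrices. Hence rotating its last $n-j+1$ columns, by an orthogonal matrix that depends on the first $j-1$ columns, preserves its law. Since $v_j$ is a function of $y_1,\dots,y_{j-1}$, applying this for $j=1,\dots,n$ shows that $[y_1,\dots,y_n]$ has the law of $A_\perp$.

Let $H$ be the matrix of $A_\perp$ in the orthonormal basis $(v_j)$, and put $R_{ij}=H_{i+m,j}$. Then
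$$R_{ij}=y_i^\top\Pi_iy_j/h_i .$$
Thus $R$ is upper triangular with diagonal $(h_i)$. Its submatrix $R^{(i)}$, formed by the rows and columns of index at least $i$, satisfies $R^{(i)\top}R^{(i)}=(y_j^\top\Pi_iy_k)_{j,k\ge i}$.

*Step 2: Concentration.* Let $d_i=n-i+1$. Define $\mathcal T$ as the event that $\|A_\perp\|\le a+3\tau$ and that, for all $i\le n-m$ and $j,k\ge i$,
$$\big|y_j^\top\Pi_iy_k-h_i^2\mathbf 1_{j=k}\big|\le\delta_i:=\frac{C\log n}{\sqrt{d_i}},\qquad h_i^2\ge\frac{c\,d_i}{n\log n}.\tag{4}$$
The norm bound holds with high probability. To check (4), Step 1 lets us take the $y_j$ to be the columns of $A_\perp$.

Condition on $U_1$ and on the first $i-1$ columns of $U_2$ and $G$. This fixes $\Pi_i$. For every fixed unit vector $\xi$, the variable $\|\Pi_i[y_i,\dots,y_n]\xi\|$ has the law of
$$\|\Pi_i(U_1A_0o+\tau g/\sqrt n)\|.$$
Here $o$ is uniform on the unit sphere of a $d_i$-dimensional subspace, and $g$ is an independent standard Gaussian vector. The mean is at most $a+\tau$. By spherical and Gaussian concentration, the deviation from the mean exceeds $C\sqrt{\log n/d_i}$ with probability at most $n^{-4}$. Apply this to $\xi=e_j$ and $\xi=(e_j\pm e_k)/\sqrt2$. Polarization and a union bound give the first part of (4).

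By Anderson's inequality, $nh_i^2/\tau^2$ stochastically dominates a $\chi^2$ variable with $d_i-m\ge d_i/(m+1)$ degrees of freedom. We have $\Pr(\chi^2_d\le d/\log n)\le(e/\log n)^{d/2}$, and these bounds sum to $o(1)$ over $d\ge1$. This gives the second part, so $\Pr(\mathcal T)=1-o(1)$.

Set $\vartheta=n^{-1/5}$ and $\beta_i=\delta_i/(\vartheta h_i^2)$. On $\mathcal T$,
$$\sum_i\log(1+3\beta_i)\le\int_0^\infty\log\Big(1+\frac{Cn^{6/5}\log^2n}{s^{3/2}}\Big)ds=O(n^{4/5}\log^{4/3}n)=O(\omega).\tag{5}$$
For $j>i$, (4) also gives
$$|R_{ij}|\le\delta_i/h_i,\qquad h_j^2\le y_j^\top\Pi_iy_j\le h_i^2(1+\beta_i).\tag{6}$$

*Step 3: Removing the upper triangle.* Define $W$ by its rows: $w_i=e_i^\top$ for $i>n-m$, and $w_i=w_{i+m}H/h_i$ otherwise. Then $W$ is unit upper triangular. Let $N_he_i=h_ie_{i+m}$. The matrices $WH$ and $N_hW$ agree below row $m$, so
$$WHW^{-1}=N_h+EZ'\tag{7}$$
for some $Z'$.

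For a row vector $w$ supported on indices $j\ge i$, define
$$\|w\|_{(i)}^2=\sum_jw_j^2e^{-2\vartheta(j-i)}.$$
Let $\tilde R^{(i)}$ be $R^{(i)}$ with entry $(k,j)$ multiplied by $e^{-\vartheta|j-k|}$. The recursion for the rows of $W$ gives
$$h_i\|w_i\|_{(i)}\le\|\tilde R^{(i)}\|\,\|w_{i+m}\|_{(i+m)}.$$

Let $\theta$ be a Cauchy variable with $\mathbb Ee^{\mathrm il\theta}=e^{-\vartheta|l|}$, and let $D_\theta=\operatorname{diag}(e^{\mathrm ij\theta})$, of the appropriate size. Then $\tilde R^{(i)}=\mathbb E[D_\theta^*R^{(i)}D_\theta]$. By Jensen's inequality, $\|\tilde R^{(i)}\|^2$ is at most the norm of the matrix $(y_j^\top\Pi_iy_k\,e^{-\vartheta|j-k|})_{j,k\ge i}$. By (4), its absolute row sums are at most $h_i^2+3\delta_i/\vartheta$. Therefore
$$\|w_i\|_{(i)}\le(1+3\beta_i)^{1/2}\|w_{i+m}\|_{(i+m)}.$$

Now let $\hat w_i$ be the rows of $W^{-1}$, so that $\hat w_i=e_i^\top$ for $i>n-m$. Row $i+m$ of the identity $HW^{-1}=W^{-1}(N_h+EZ')$ reads
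$$h_i\hat w_i=\hat w_{i+m}N_h-\sum_{j>i}R_{ij}\hat w_j .$$
Using (6) and $\|\hat w_j\|_{(i)}=e^{-\vartheta(j-i)}\|\hat w_j\|_{(j)}$, we obtain
$$\|\hat w_i\|_{(i)}\le(1+2\beta_i)\max_{j>i}\|\hat w_j\|_{(j)} .$$
Removing the weights costs a factor of at most $e^{\vartheta n}$. By (5), $\|W^{\pm1}\|\le e^{O(\omega)}$.

*Step 4: Monotone weights.* Let $r_i=\max_{i\le j\le n-m}h_j$ for $i\le n-m$, and $r_i=r_{n-m}$ for larger $i$. These numbers are nonincreasing and lie in $[1/n,C]$.

Define $\pi_j=1$ for $j\le m$ and $\pi_{j+m}=h_j\pi_j$. Then $N_h=\operatorname{diag}(\pi)N_1\operatorname{diag}(\pi)^{-1}$. By (5) and (6), replacing every $h_i$ by $r_i$ changes $\log\pi_j$ by $O(\omega)$. By monotonicity and telescoping, the sum of $\log r_i$ over $i=j-m,j-2m,\dots$ is $\varphi_j/m+O(\log n)$. Hence $|\log(p_j/\pi_j)|=O(\omega)$.

Take $S=[v_1,\dots,v_n]\,W^{-1}\operatorname{diag}(\pi_j/p_j)$. Let $\Gamma$ be the leading $m\times m$ block of the triangular matrix $\operatorname{diag}(p_j/\pi_j)W$. The claims follow from (7) and $\|H\|\le C$. ∎

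## Appendix B: Two Volume Estimates

We identify a real monic polynomial with its vector of nonleading coefficients. If its roots are $\mu_i$, we write $\Delta=\prod_{i<j}|\mu_i-\mu_j|$. For $Y\in\mathbb R^{m\times n}$, let $\chi_Y$ be the characteristic polynomial of $N_1+EY$. Set $\eta=n^{-3}$ and $q=1/(1-\eta)$.

**Lemma 2.** *There is a constant $C$, depending only on $m$, such that for every $b\ge1$ and every measurable $f\ge0$,*
$$\int_{|Y|_\infty\le b}f(\chi_Y)\,dY\le(n^nb)^C\,\|f\|_{L^q},\tag{8}$$
$$\int_{|Y|_\infty\le b}\Delta(\chi_Y)^{-1}\,dY\le(n^nb)^C .\tag{9}$$

The point is that the exponent of $b$ is bounded, although the generic fibers of $Y\mapsto\chi_Y$ have dimension $(m-1)n$.

**Proof.** We keep $n$ and $q$ fixed. We prove both bounds for any system of $k\le m$ chains whose lengths differ by at most one and sum to $\ell\le n$. The proof is by induction on $k$.

*Step 1: (8) implies (9).* The closed-loop matrix has norm at most $2nb$, and at most $m$ of its singular values exceed one. Weyl's product inequality gives $\prod_i\max(1,|\mu_i|)\le(2nb)^m$. Let $f$ equal $\Delta^{-1}$ on polynomials satisfying this bound, and zero elsewhere.

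On polynomials with $s$ conjugate pairs of roots, the map from roots to coefficients has Jacobian $2^s\Delta$. Since $(q-1)\binom\ell2\le\frac12$,
$$f^q\,\Delta\le(2nb)^{3m}\Big(1+\sum_{i<j}|\mu_i-\mu_j|^{-1/2}\Big)\prod_i\max(1,|\mu_i|)^{-3}.$$
Apart from the factor $(2nb)^{3m}$, each term has integral at most $C^n$ over the roots. Summing over $s$ gives $\|f\|_{L^q}\le(n^nb)^C$. Now (8) yields (9).

*Step 2: One chain.* For $k=1$, the closed-loop matrix is a companion matrix, so $Y\mapsto\chi_Y$ preserves volume. Hölder's inequality gives (8) with the factor $(2b)^{\ell\eta}\le2b$.

*Step 3: Removing a chain.* Let $k\ge2$. Select a longest chain, of length $\nu$, and put $\ell'=\ell-\nu$. Split $Y$ into three parts:

- the row $y\in\mathbb R^\ell$ that drives the selected chain;
- the columns $\gamma_1,\dots,\gamma_\nu\in\mathbb R^{k-1}$ that feed the selected chain into the other inputs;
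- the remaining block $Y'$.

Let $M'$ and $E'$ be the closed-loop and input matrices of the other $k-1$ chains under $Y'$. Let $M_0$ be the full closed-loop matrix at $y=0$, and let $e$ be the first basis vector of the selected chain.

We have $\chi_Y(z)=\det(zI-M_0)-y^\top\operatorname{adj}(zI-M_0)e$. This is affine in $y$, with Jacobian $|\det[e,M_0e,\dots,M_0^{\ell-1}e]|$. The first $\nu$ of these vectors run through the selected chain, and the later ones vanish on it. The Jacobian therefore equals
$$\mathcal D(v):=\big|\det[v,M'v,\dots,(M')^{\ell'-1}v]\big|,\qquad v=\sum_{j=1}^\nu(M')^{\nu-j}E'\gamma_j .$$
Hölder's inequality gives
$$\int_{|y|_\infty\le b}f(\chi_Y)\,dy\le2b\,\mathcal D(v)^{\eta-1}\|f\|_{L^q}.\tag{10}$$

Consider the vectors $(M')^iE'e_\alpha$, with $i$ less than the length of chain $\alpha$. Ordered by $i$, they form a unit triangular matrix. Every remaining chain has length $\nu$ or $\nu-1$. Thus, after fixing at most $k-1$ entries of $\gamma_1$, the map from the other entries of $(\gamma_j)$ to $v$ preserves volume. Also $\|v\|\le b_1:=(2nb)^{n+1}$. Hence
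$$\int_{|\gamma|_\infty\le b}\mathcal D(v)^{\eta-1}d\gamma\le(2b)^m\int_{\|v\|\le b_1}\mathcal D(v)^{\eta-1}dv .\tag{11}$$

*Step 4: Integrating over $v$.* By (9) for $k-1$ chains, $M'$ has distinct eigenvalues for almost every $Y'$. Write $\Delta'=\Delta(\chi_{Y'})$. Let the rows of $V$ be unit left eigenvectors of $M'$, chosen real or in conjugate pairs, and put $z=Vv$. The Vandermonde formula gives, for real or complex $v$,
$$\mathcal D(v)=\Theta\prod_i|z_i|,\qquad\Theta:=\Delta'/|\det V| .$$

A uniform complex unit vector $v$ has $\Pr(|z_i|\le t)\le nt^2$. So some complex unit vector has $|z_i|\ge1/(2n)$ for all $i$. Hadamard's inequality for this vector gives $\Theta\le(2nb)^{2n^2}$.

For real $v$, use as coordinates the real $z_i$ and one complex $z_i$ from each of the $s$ conjugate pairs. Then $dv=2^s\,dz/|\det V|$. In the integral of $\prod_i|z_i|^{\eta-1}$ over $|z_i|\le b_1$, each real coordinate contributes $2b_1^\eta/\eta$, and each pair contributes $\pi b_1^{2\eta}/\eta$. Therefore
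$$\int_{\|v\|\le b_1}\mathcal D(v)^{\eta-1}dv\le\frac{(\Theta\,b_1^{\ell'})^\eta}{\Delta'}\Big(\frac{2\pi}{\eta}\Big)^{\ell'}\le\frac{(n^nb)^C}{\Delta'} .\tag{12}$$

Combine (10)–(12) and integrate over $Y'$, using (9) for $k-1$ chains. This proves (8) for $k$ chains. ∎

**Lemma 3.** *Let $K\in\mathbb R^{m\times n}$ have singular values $\sigma_1,\dots,\sigma_m$. Let $O$ be Haar orthogonal, and let $G'$ be an independent $m\times n$ standard Gaussian matrix. For $t>0$, the density of $KO+tG'$ is at most*
$$n^{Cn}\,t^{-m^2}\prod_{\alpha=1}^m\max(t,\sigma_\alpha)^{-(n-m)} .$$

**Proof.** By scaling, take $t=1$. After an orthogonal change of rows, $KO$ has rows $\sigma_\alpha o_\alpha$, where the $o_\alpha$ form a random orthonormal family. The density at $(y_1,\dots,y_m)$ is at most $\mathbb E\prod_\alpha e^{-\|y_\alpha-\sigma_\alpha o_\alpha\|^2/2}$.

Given the earlier vectors, $o_\alpha$ is uniform on a sphere of dimension $d=n-\alpha\ge n-m$. A ball of radius $r$ has probability at most $(Cr)^d$ under this law. The conditional expectation of the $\alpha$th factor is therefore at most
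$$\min\Big\{1,\int_0^\infty(Cu/\sigma_\alpha)^d\,ue^{-u^2/2}du\Big\}\le(Cn)^n\max(1,\sigma_\alpha)^{-(n-m)} .$$
Apply this for $\alpha=m,\dots,1$. ∎

## Appendix C: Proof of Theorem 1

Fix $K$, with singular values $\sigma_\alpha$, and put $\kappa=\prod_\alpha\max(1,\sigma_\alpha)$. In Steps 1–4 we condition on $(A_\perp,F_0)$ and assume that $\mathcal T$ holds. Define
$$\Phi=\sum_{j=1}^n\varphi_j^+ .$$

*Step 1: Change of variables.* The closed-loop matrix is $A_\perp+EL$, where $L=F_0+KO+\tau G_1/\sqrt n$. By Lemma 1, it is similar to both $N+EZ$ and $N_1+EY$, where
$$Z=Z_0+\Gamma LS,\qquad Y=\operatorname{diag}(p_1,\dots,p_m)^{-1}Z\operatorname{diag}(p).$$
The map $L\mapsto Y$ has Jacobian $\exp(\sum_j\varphi_j+O(n\omega))$. By Lemma 3, the density of $Y$ is at most
$$\kappa^{-(n-m)}\exp\Big(-\sum_{j=1}^n\varphi_j+O(n\omega)\Big).\tag{13}$$

Let $\mathcal B=\{\|G_1\|\le n^2\}$, so that $\Pr(\mathcal B^c)\le e^{-n^3}$. On $\mathcal B$, the $\alpha$th singular value of $Z$ is at most $e^{O(\omega)}\max(1,\sigma_\alpha)$. Hence every minor of $Z$ is at most $\kappa e^{O(\omega)}$ in modulus, and $|Y|_\infty\le b:=\kappa e^{Cn}$.

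*Step 2: Size of the coefficients.* Let $c_1,\dots,c_n$ be the coefficients of $\chi_Y$. Since $N$ is nilpotent,
$$1+\sum_ic_iw^i=\det\big(I_m-ZX(w)\big),\qquad X(w)=w(I-wN)^{-1}E .$$
Column $\alpha$ of $X(w)$ is the sum of $(p_j/p_\alpha)w^{\lceil j/m\rceil}e_j$ over the indices $j$ in chain $\alpha$.

Expand the determinant by multilinearity. There are at most $(n+1)^m$ terms, each selecting at most one index $j_\alpha$ from each chain. Put $j_\alpha=0$ if none is selected. Up to sign, a term is a minor of $Z$ times the product of $(p_{j_\alpha}/p_\alpha)w^{\lceil j_\alpha/m\rceil}$ over the selected indices.

If a term has degree $i$, the average of the $m$ numbers $j_\alpha$ lies in $[i-m,i]$. Concavity of $\varphi$ then gives
$$\sum_\alpha\log p_{j_\alpha}=\frac1m\sum_\alpha\varphi_{j_\alpha}\le\varphi_i+O(\log n).$$
Therefore, on $\mathcal B$,
$$|c_i|\le\kappa\,e^{\varphi_i+O(\omega)}\qquad\text{for all }i.\tag{14}$$

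*Step 3: Probability of stability.* We claim that
$$\Pr(K\text{ is stabilizing}\mid A_\perp,F_0)\le e^{-\Phi+O(n\omega)} .\tag{15}$$
By concavity, $\{j:\varphi_j>0\}=\{1,\dots,k\}$ for some $k\ge0$, and $\Phi\le Ck^2$. The claim is trivial if $k\le\sqrt n$, so assume $k>\sqrt n$.

If $K$ is stabilizing, every power sum of the roots of $\chi_Y$ has modulus at most $n$. By Newton's identities, $c_i$ then lies in an interval of length at most $2n$ determined by $c_1,\dots,c_{i-1}$. Use this for $i\le k$, and use (14) for $i>k$. On $\mathcal B$, a stable $\chi_Y$ thus lies in a fixed set of volume at most
$$v_0=\kappa^{n-k}\exp\Big(\sum_{i>k}\varphi_i+Cn\omega\Big).$$

Since $\log v_0\ge-n^2\log n$, we have $v_0^{1/q}\le e\,v_0$. Apply (8) to the indicator of this set, and multiply by (13). This gives
$$\Pr(K\text{ is stabilizing},\ \mathcal B\mid A_\perp,F_0)\le\kappa^{\,C+m-k}\,e^{-\Phi+O(n\omega)} .$$
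The exponent of $\kappa\ge1$ is negative, and $\Pr(\mathcal B^c)\le e^{-\Phi}$. This proves (15).

*Step 4: Identifying $\Phi$.* Now take $K=0$, so that $N+EZ$ is similar to $A$. Put $\Lambda_j=\log|\lambda_1\cdots\lambda_j|$.

For $i\le n-m$, the $i$th singular value of $N$ is $p_{i+m}/p_i\le r_i$. The perturbation $EZ$ has rank at most $m$, so the $(i+m)$th singular value of $N+EZ$ is at most $r_i$. On $\mathcal B$, the first $m$ singular values are at most $e^{O(\omega)}$. Weyl's product inequality gives
$$\Lambda_j\le\varphi_j+O(\omega)\qquad\text{for all }j.\tag{16}$$

In the other direction, (9), (13), and Markov's inequality show that, with probability $1-o(1)$,
$$\log\Delta(\chi_Y)\ge\sum_j\varphi_j-O(n\omega).$$
Expanding the Vandermonde determinant gives
$$\Delta(\chi_Y)\le n!\prod_i|\lambda_i|^{n-i}=n!\,\exp\Big(\sum_{j<n}\Lambda_j\Big).$$
Since $|\varphi_n|=O(n\log n)$, we obtain $\sum_{j<n}(\varphi_j-\Lambda_j)\le O(n\omega)$. With (16), this gives $\sum_{j<n}|\varphi_j-\Lambda_j|=O(n\omega)$. Both $\varphi_n^+$ and $\Lambda_n^+$ are $O(n)$. Hence, with probability $1-o(1)$,
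$$|\mathcal R(A)-\Phi|\le Cn\omega .\tag{17}$$

*Step 5: The set $\mathcal G$.* Let $\mathcal G$ be the event that $\mathcal T$ and (17) hold, that $\|\bar A\|\le a+3\tau$, and that $\|\bar A^{-1}\|\le n^3$. These conditions are unchanged by orthogonal changes of coordinates that fix $E$, so they define a set of plants. These plants are controllable by Lemma 1.

Because of the Gaussian term, each row of $\bar A$ is within $n^{-2}$ of the span of the others with probability $O(n^{-3/2})$. The reciprocals of these distances are the column norms of $\bar A^{-1}$. So the last condition also holds with probability $1-o(1)$, and $\Pr(\mathcal G)=1-o(1)$.

The theorem follows by multiplying (15) by $e^{\Phi}$, averaging over $\mathcal T$, and using (17). ∎

## Appendix D: Proof of Theorem 2

Fix a plant in $\mathcal G$, and work with the pair $(\bar A,E)$. Let $P\succeq I$ be the stabilizing solution of its Riccati equation. Put
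$$\Psi=I+E^\top PE,\qquad K^\star=-\Psi^{-1}E^\top P\bar A .$$
Then $J^\star=\operatorname{tr}P$, and $x_0^\top Px_0$ is the least total cost of a noise-free trajectory from $x_0$. We use the standard identity
$$\|x\|^2+\|u\|^2+(\bar Ax+Eu)^\top P(\bar Ax+Eu)=x^\top Px+\|\Psi^{1/2}(u-K^\star x)\|^2 .\tag{18}$$

*Step 1: Trajectory estimates.* Put $\xi=S^{-1}x$ and $v=Z_0\xi+\Gamma(Fx+u)$. The noise-free dynamics become $\xi_{t+1}=N\xi_t+Ev_t$. For $j$ in chain $\alpha$,
$$\xi_{t,j}=\begin{cases}(p_j/p_{j-tm})\,\xi_{0,j-tm},&j>tm,\\ (p_j/p_\alpha)\,v_{t-\lceil j/m\rceil,\alpha},&j\le tm.\end{cases}\tag{19}$$

Let $p_*=\max_{0\le j\le n}p_j$ and $D=\operatorname{diag}(\max(1,p_j))$. We need two facts about the weights.

- For $i\le j$, we have $p_j/p_i\le\max(1,p_j)$. This is clear if $p_i\ge1$. If $p_i<1$, concavity gives $p_j\le p_i$.
- Every chain contains an index $j$ with $p_j\ge n^{-C}p_*$.

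Write $\mathcal X=\sum_{t\ge0}\|\xi_t\|^2$. By (19), each input entry later appears in the state, multiplied by at least $n^{-C}p_*$. Each input entry and each initial entry appears at most $n$ times. Hence
$$\sum_t\|v_t\|^2\le n^C\frac{\mathcal X}{p_*^2},\qquad\sum_t\|D^{-1}\xi_t\|^2\le n^C\Big(\|\xi_0\|^2+\frac{\mathcal X}{p_*^2}\Big).\tag{20}$$

The input $v\equiv0$ gives $\|\xi_t\|\le p_*\|\xi_0\|$ and $\xi_n=0$. On the other hand, if $\xi_0$ lies in the range of $E$, then (19) gives $\mathcal X\ge n^{-C}p_*^2\|\xi_0\|^2$ for every input. It follows that
$$\|P\|,\ \|\Psi\|,\ J^\star\le e^{O(\omega)}p_*^2,\qquad\lambda_{\min}(\Psi),\ J^\star\ge e^{-O(\omega)}p_*^2 .\tag{21}$$
Applying the first bound in (20) to an optimal trajectory gives $\|v_0\|\le e^{O(\omega)}\|x_0\|$. Thus $\|K^\star\|\le e^{O(\omega)}$.

*Step 2: Proof of (b).* Let $K=K^\star+\tilde K$ with $\|\tilde KSD\|\le\gamma$. From each initial state $e_1,\dots,e_n$, apply $K$ for $t_1$ steps and $K^\star$ afterwards. Let $V<\infty$ be the sum of these $n$ total costs.

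By (18), $V-J^\star$ is the sum of $\|\Psi^{1/2}\tilde Kx_t\|^2$ over these trajectories and over $t<t_1$. Since $\|\tilde Kx_t\|\le\gamma\|D^{-1}\xi_t\|$, (20) and (21) give
$$V-J^\star\le\gamma^2e^{O(\omega)}(J^\star+V).$$
Choose $\gamma=\sqrt\varepsilon\,e^{-C\omega}$, with $C$ large enough that the prefactor is at most $\varepsilon/3$. Then $V\le(1+\varepsilon)J^\star$ for every $t_1$. Letting $t_1\to\infty$ shows that $K$ is $\varepsilon$-optimal.

This applies whenever $|\tilde KSD|_\infty\le\gamma/n$. Since $(\det D)^m=e^\Phi$, that parallelepiped has volume
$$(2\gamma/n)^{mn}\,|\det(SD)|^{-m}\ge\varepsilon^{mn/2}e^{-\Phi-O(n\omega)} .$$
The corresponding gains have norm at most $e^{O(\omega)}$. Multiplication by $O^\top$ preserves volume and norm, so (17) proves (b).

*Step 3: An outer parallelepiped.* Assume $\varepsilon\le e^{-C_0\omega}$, where $C_0$ is a sufficiently large constant. Let $K^\star+\tilde K$ be $\varepsilon$-optimal. Put $M_\star=\bar A+EK^\star$ and $M=M_\star+E\tilde K$.

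By (18), $\sum_t\|\Psi^{1/2}\tilde KM^t\|_F^2\le\varepsilon J^\star$. By (21), for all $t\ge0$,
$$\|\tilde KM^t\|\le\gamma_1:=\sqrt\varepsilon\,e^{C\omega}\le n^{-3}/4 .\tag{22}$$
We also have
$$\tilde KM_\star^t=\tilde KM^t-\sum_{s<t}(\tilde KM^{t-1-s}E)(\tilde KM_\star^s).$$
Induction on $t$ gives $\|\tilde KM_\star^t\|\le2\gamma_1$ for $t\le n$.

Define an $n\times n$ matrix $\Xi$ by columns. If $p_j\le1$, column $j$ is $Se_j$. If $p_j>1$ and $j$ lies in chain $\alpha$, column $j$ is $M_\star^{\lceil j/m\rceil-1}Se_\alpha$. By (19), $S^{-1}\Xi$ is upper triangular, with diagonal entry $1$ in the first case and $p_j/p_\alpha$ in the second. Hence $|\det\Xi|^m\ge e^{\Phi-O(n\omega)}$. Also $\|\Xi\|\le e^{Cn}$, because $\|M_\star^t\|^2\le\|P\|$.

Every $\varepsilon$-optimal gain therefore lies in $K^\star+\mathcal Q$, where
$$\mathcal Q=\{\tilde K:|\tilde K\Xi|_\infty\le\sqrt\varepsilon\,e^{C\omega}\},\qquad\operatorname{vol}(2\mathcal Q)\le\varepsilon^{mn/2}e^{-\Phi+O(n\omega)} .$$

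Next, $\Psi\succeq2I$ gives $\Psi^{-1}E^\top PE=I-\Psi^{-1}\succeq I/2$. So all $m$ singular values of $\Psi^{-1}E^\top P$ are at least $1/2$. Since $\|\bar A^{-1}\|\le n^3$, those of $K^\star$ are at least $n^{-3}/2$. By (22) with $t=0$, those of every $\varepsilon$-optimal gain are at least $n^{-3}/4$.

*Step 4: Proof of (a).* If $\varepsilon>e^{-C_0\omega}$, then $\varepsilon^{-mn/2}\le e^{O(n\omega)}$, and (a) follows from Theorem 1.

Otherwise, fix $K$ and condition on $\bar A$. We must bound the probability that $KO$ is $\varepsilon$-optimal for $(\bar A,E)$. By Step 3, it is zero unless all singular values of $K$ are at least $n^{-3}/4$, so assume that they are.

Let $G'$ be an independent standard Gaussian matrix. Choose $t=\sqrt\varepsilon\,e^{-Cn}$, with $C$ large enough that $\Pr(tG'\in\mathcal Q)\ge1/2$. Lemma 3 gives
$$\begin{aligned}\Pr(KO\in K^\star+\mathcal Q\mid\bar A)&\le2\Pr(KO+tG'\in K^\star+2\mathcal Q\mid\bar A)\\&\le n^{Cn}\,t^{-m^2}\operatorname{vol}(2\mathcal Q)\\&\le\varepsilon^{m(n-m)/2}e^{-\Phi+O(n\omega)} .\end{aligned}$$
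Together with (17), this proves (a). ∎

## Appendix E: Proof of Theorem 3

*Parts (a) and (b).* We use the standard change-of-measure argument for channel converses [19]. Let $\mathbb P$ be the true joint law of the plant, the shared randomness, and the channel outputs. Put $\sigma^2=\sigma_N^2/(mn)$. Let $\mathbb Q$ be the law under which the outputs are instead independent of the other variables, with i.i.d. $\mathcal N(0,(1+\rho)\sigma^2)$ entries. Under $\mathbb Q$, the gain $K_T$ is independent of the plant.

The log-likelihood ratio is
$$\log\frac{d\mathbb P}{d\mathbb Q}=I_T+\sum_t\frac{\|s_t\|_F^2+2\langle s_t,z_t\rangle-\rho\|z_t\|_F^2}{2\sigma^2(1+\rho)} .$$
By (3), it is at most $I_T+\mathcal M$, where
$$\mathcal M=\sum_t\frac{2\langle s_t,z_t\rangle-\rho\,(\|z_t\|_F^2-\sigma_N^2)}{2\sigma^2(1+\rho)} .$$
Under $\mathbb P$, this is a sum of martingale differences, and
$$\mathbb E\mathcal M^2\le mnT\,\frac{4\rho+2\rho^2}{4(1+\rho)^2}\le\frac{mnT}2 .$$
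Take $u=\zeta(I_T+n^2)/4$. By Chebyshev's inequality, every event $\mathcal A$ satisfies
$$\mathbb P(\mathcal A)\le e^{I_T+u}\,\mathbb Q(\mathcal A\cap\mathcal G)+\frac{mnT}{2u^2}+\mathbb P(\mathcal G^c).\tag{23}$$
Since $mnT=2I_T/\log(1+\rho)$, the last two terms tend to zero uniformly in $T$.

Let $\mathcal A$ be the event in (a). On $\mathcal A$, we have $\mathcal R(A)\ge I_T+4u$. Condition on $K_T$ under $\mathbb Q$, and apply Theorem 1 with Markov's inequality. This gives
$$\mathbb Q(\mathcal A\cap\mathcal G)\le\exp(-I_T-4u+Cn^{11/6}).$$

Now let $\mathcal A$ be the event in (b). On $\mathcal A$, for large $n$,
$$\mathcal R(A)+\frac{m(n-m)}2\log\frac1\varepsilon\ \ge\ \Big(1-\frac mn\Big)\mathcal R_\varepsilon(A)\ \ge\ I_T+2u .$$
Theorem 2(a) then gives $\mathbb Q(\mathcal A\cap\mathcal G)\le\exp(-I_T-2u+Cn^{11/6})$.

In both cases the first term of (23) tends to zero, because $u\ge\zeta n^2/4$.

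*Part (c).* Fix a plant in $\mathcal G$ with $(1-\zeta)I_T\ge\mathcal R_\varepsilon(A)+\zeta n^2$. For large $n$, the cube in Algorithm 1 contains all the gains counted in Theorem 2(b). Each candidate is therefore $\varepsilon$-optimal with probability at least $\exp(-\mathcal R_\varepsilon(A)-Cn^{13/7})$. The probability that no candidate is $\varepsilon$-optimal is at most $\exp(-e^{\zeta n^2/2})$.

The condition on $I_T$ forces the blocklength $mnT$ to be at least $2\zeta n^2/\log(1+\rho)$, which tends to infinity. The code rate is a fraction $1-\zeta+o(1)$ of the capacity $\frac12\log(1+\rho)$. Shannon's coding theorem for the Gaussian channel states that, at any fixed rate below capacity, there are codes whose codewords all satisfy the power constraint and whose maximal error probability tends to zero with the blocklength. The index is therefore decoded correctly with probability $1-o(1)$. Since $\Pr(\mathcal G^c)=o(1)$, this proves (c). ∎
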